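# Continuous Isotropic Covariances on the $H^1$ Manifold of Deformations Are Constant beyond Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far Gaussian process models indexed by deformations of an interval can be extended to deformations of a cube of dimension $d$. Deformations are compared with the right-invariant $H^1$ metric, which is the Fisher–Rao metric when $d=1$. On the interval, we show that the least distortion of a Hilbert space representation is $\pi/(2\sqrt2)$. For $d\ge2$, no ball embeds uniformly into a Hilbert space, and every covariance that is a continuous function of the geodesic distance is constant. Both facts follow from an inequality for arbitrary bounded covariances. For $d=2$, every ball also contains the square root of every finite metric, up to scaling and a universal distortion.

**Keywords:** Gaussian process; Diffeomorphism group; Metric embedding.

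## 1 Introduction

We consider regression problems whose inputs are deformed copies $I^\star\circ F_i$ of a common pattern. A Gaussian process model for such data needs a covariance between deformations. This covariance should be large for close deformations and smaller for distant ones. We ask when such a covariance exists.

Samir, Loubes, Yao and Bachoc [21] construct one for deformations of $[0,1]$ with the Fisher–Rao metric. They send the deformations to a tangent space and use a Matérn covariance there. The same strategy applies to any inputs represented in a Hilbert space [3]. They state that their formulation extends to deformations of other domains, and propose bivariate and multivariate versions as future work. For probability densities, the square-root representation does work in every dimension [18]. For $d\ge2$, however, a density records only the Jacobian of a deformation. We show that, for the deformations themselves, no choice of representation or covariance can follow the $H^1$ distance.

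The usual negative results on manifolds concern particular kernels. The geodesic Gaussian kernel is valid at all bandwidths only on flat spaces [15], and the geodesic Matérn kernel on a sphere requires $\nu\le1/2$ [16]. Results excluding all nonconstant continuous radial kernels are classical for some Banach spaces, such as $L^p$ with $p>2$ [8]. The closest works to ours concern other metrics. Andoni, Naor and Neiman [2] embed the square root of every finite metric into the quadratic Wasserstein space over $\mathbb R^3$. Andoni and Krauthgamer [1] prove Fourier-analytic lower bounds for the edit distance. For Sobolev distances on diffeomorphism groups, earlier work addresses whether the distance vanishes [17, 20] and whether the diameter is finite [5]. We know of no earlier obstruction of the present kind for these groups.

**Applications.** First-order energies of a velocity field are used in image registration, for instance in the viscous fluid model [9]. Three natural ways to build a Gaussian process on the resulting deformations are to insert the geodesic distance into a kernel, to correct an invalid geodesic kernel slightly, and to linearize first. Our results limit all three.

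### 1.1 Contribution

- On the interval, we find the best possible improvement of the linearization in [21]. Its distortion is $\pi/2$, and the optimum is $\pi/(2\sqrt2)$.
- For $d\ge2$, we prove that no bounded covariance on a ball separates all very close pairs from all distant pairs by a positive margin. Neither stationarity nor continuity is assumed.
- For $d=2$, we embed the square root of every finite metric into every ball. This gives designs of $n$ deformations whose Hilbert representations all have distortion at least of order $\sqrt{\log n}$.

Section 2 defines the space and states two estimates for its distance. Section 3 contains the main results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Proposed Framework

### 2.1 Problem Formulation

Let $U\subset\mathbb R^d$ be open. A *field in $U$* is a smooth time-dependent vector field $(u_\tau)_{\tau\in[0,1]}$ that vanishes outside a fixed compact subset of $U$. Its length is
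$$L(u)=\int_0^1\|\nabla u_\tau\|_{L^2}\,d\tau .$$
Length is unchanged by a change of time, so we also use other time intervals. The time-one maps of the fields in $U$ form a group $\mathcal D(U)$. Let $N_U(F)$ be the infimum of $L(u)$ over the fields in $U$ with time-one map $F$. Concatenating and reversing fields gives
$$N_U(FG)\le N_U(F)+N_U(G),\qquad N_U(F^{-1})=N_U(F).$$

With $\Omega=(0,1)^d$, the index space and its geodesic distance are
$$\mathcal F_d=\mathcal D(\Omega),\qquad \rho(F,G)=N_\Omega(GF^{-1}).$$
This distance is nondegenerate [20]. It comes from the Riemannian metric $\|g\|_F^2=\int|\nabla(g\circ F^{-1})|^2$. For $d=1$ this equals $\int\dot g^2/\dot F$, the metric used in [21].

A covariance $C$ is a real symmetric nonnegative definite kernel, and its variogram is
$$\gamma(F,G)=C(F,F)+C(G,G)-2C(F,G).$$
It is *isotropic* if $C=K(\rho)$ for some function $K$. The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse. A *uniform embedding* is a uniformly continuous injection with uniformly continuous inverse.

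### 2.2 Background and Distance Estimates

In this subsection $d\ge2$. We write $|\cdot|$ for the Lebesgue measure of a set, and $\lesssim$ for an inequality up to a factor depending only on $d$. Our constructions take place in $Q=(-2,2)^d$. We put
$$W=(-3,3)^d,\qquad N=N_W,\qquad N_\infty=N_{\mathbb R^d}\le N.$$

The first estimate says that a short path nearly preserves the relative positions of most points. It adapts the argument of Crippa and De Lellis [10], with a stopping time to handle compression.

**Lemma 1.** *Let $u$ be a field in $\mathbb R^d$ with flow $\varphi_\tau$. There is a set $E$ with $|E|\lesssim L(u)^2$ such that, for all $x,x'\notin E$ and all $\tau$,*
$$|\varphi_\tau(x)-\varphi_\tau(x')-(x-x')|\le\tfrac12|x-x'|.\tag{1}$$

The second says that a deformation produced inside a set of small volume is close to the identity, however complicated it is. The proof uses the shrinking idea behind the diameter bounds of [5], together with compression waves as in [17, 20].

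**Lemma 2.** *If $U\subset Q$ is open and $F\in\mathcal D(U)$, then $N(F)^2\lesssim|U|$.*

## 3 Gaussian Processes on $\mathcal F_d$

### 3.1 Constructing Covariance Functions on the Interval

Let $\mathcal F$ be the space of distribution functions on $[0,1]$ with positive density, and let $\Psi(F)=\sqrt{\dot F}$. The Fisher–Rao distance is $\rho(F,G)=2\arccos\langle\Psi(F),\Psi(G)\rangle$. The covariances of [21] use $\log_1\circ\Psi$, where
$$\log_1\phi=\frac{t}{\sin t}(\phi-\cos t),\qquad \cos t=\langle\phi,1\rangle .$$
This map preserves distances from the identity, but it is not an isometry.

**Theorem 1.** *Every map from $(\mathcal F,\rho)$ to a Hilbert space has distortion at least $\pi/(2\sqrt2)$. The map $\Psi$ attains this bound, and $\log_1\circ\Psi$ has distortion exactly $\pi/2$.*

The interval also carries many isotropic covariances. For a Matérn function $K$, one example is $K(\|\Psi(F)-\Psi(G)\|)=K(2\sin(\rho(F,G)/4))$.

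### 3.2 The Obstruction in Dimension at Least Two

The next theorem is the main result.

**Theorem 2.** *For each $d\ge2$ there is $c>0$ with the following property. Let $\mathcal B\subset\mathcal F_d$ be an open ball of radius $r\le1$, and let $C$ be a bounded covariance on $\mathcal B$ with variogram $\gamma$. Then, for every $\varepsilon>0$,*
$$\sup_{\rho(F,G)\ge cr}C(F,G)\ \ge\ \inf_{\rho(F,G)\le\varepsilon}C(F,G),\qquad
\inf_{\rho(F,G)\ge cr}\gamma(F,G)\ \le\ \sup_{\rho(F,G)\le\varepsilon}\gamma(F,G),$$
*where $F$ and $G$ range over $\mathcal B$.*

The distance $cr$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives the three limitations announced in the introduction.

**Corollary 1.** *Let $d$, $c$, $\mathcal B$ and $r$ be as in Theorem 2.*

*(a) If $\Phi$ is a uniformly continuous map from $\mathcal B$ to a Hilbert space, there are $F_n,G_n\in\mathcal B$ with $\rho(F_n,G_n)\ge cr$ and $\|\Phi(F_n)-\Phi(G_n)\|\to0$. In particular, $\Phi$ is not a uniform embedding.*

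*(b) If $K:[0,\infty)\to\mathbb R$ is continuous and $K(\rho)$ is a covariance on $\mathcal B$, then this covariance is constant.*

*(c) If $K$ is continuous and nonincreasing, then every covariance $C$ on $\mathcal B$ satisfies*
$$\sup_{F,G\in\mathcal B}|C(F,G)-K(\rho(F,G))|\ge\tfrac12\big(K(0)-K(cr)\big).$$

The factor $1/2$ in (c) is optimal. For a Matérn function with variance $\sigma^2$, fixed smoothness and range tending to zero, the bound tends to $\sigma^2/2$. The constant covariance $\sigma^2/2$ has error at most $\sigma^2/2$. In this limit, no valid covariance approximates the geodesic Matérn kernel better than a constant does.

### 3.3 Finite Designs in the Plane

For planar deformations, every finite metric appears.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $\mathcal B\subset\mathcal F_2$ be an open ball of radius $r\le1$, and let $(X,\delta)$ be a finite metric space of diameter at most one. Then there are deformations $F_a\in\mathcal B$, $a\in X$, such that*
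$$cr\sqrt{\delta(a,b)}\le\rho(F_a,F_b)\le r\sqrt{\delta(a,b)}\qquad(a,b\in X).$$

The scale $r$ does not shrink as $X$ grows. Applying the theorem to expander graphs, as in [19], gives a bound for finite samples.

**Corollary 2.** *There is a universal $c>0$ such that, for arbitrarily large $n$, every ball of $\mathcal F_2$ contains $n$ points with the following property. If $0<\nu\le1$ and the variogram of a covariance satisfies $\rho^{2\nu}\le\gamma\le D\rho^{2\nu}$ on these points, then $D\ge c(\log n)^\nu$. In particular, every Hilbert representation of these points has distortion at least $\sqrt{c\log n}$.*

The results of Sections 3.2 and 3.3 persist, with other constants, if $\|\nabla u\|_{L^2}$ is replaced by an equivalent norm on fields in $\Omega$. Indeed, the two theorems pass to equivalent distances, and the corollaries use only these theorems and the length structure. By the Poincaré and Korn inequalities, this covers the full $H^1$ norm and the linear elastic energy.

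## 4 Conclusion

On the interval, the distortion of the linearization in [21] can be reduced by a factor of exactly $\sqrt2$. For $d\ge2$, the group of deformations with its $H^1$ distance has no uniformly faithful Hilbert representation and no nonconstant continuous isotropic covariance, even locally.

Our examples are smooth, but their derivatives are not uniformly bounded. The results therefore do not exclude good models on more restricted classes, and they do not cover metrics of higher order. We also leave open whether Theorem 3 holds for $d\ge3$, and where the worst distortion of $n$ planar deformations lies between our $\sqrt{\log n}$ and the general upper bound $O(\log n)$ of [6].

## A Proofs

**Proof of Theorem 1.** We use the angle $\beta=\rho/2$ as the distance. The set $\Psi(\mathcal F)$ is dense among the nonnegative unit vectors of $L^2$, so a bi-Lipschitz map extends to these vectors with the same constants. Their angles fill $[0,\pi/2]$, and their chordal distance is $2\sin(\beta/2)$. Hence $\Psi$ has distortion $\pi/(2\sqrt2)$.

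The lower bound is a variant of Enflo's cube argument [13]. Divide $[0,1]$ into $n$ groups of $k$ cells, all of the same length. For $x\in\{1,\dots,k\}^n$, let $\phi_x$ equal $\sqrt k$ on cell $x_i$ of group $i$, for each $i$, and zero elsewhere. Then $\langle\phi_x,\phi_y\rangle$ is the fraction of coordinates on which $x$ and $y$ agree.

Suppose that $\beta/D\le\|\Phi(\phi)-\Phi(\phi')\|\le\beta$ for all pairs. Let $x,y$ be independent and uniform, and let $x^{(i)}$ be $x$ with $x_i$ replaced by $y_i$. The Efron–Stein inequality [12], applied to each coordinate of $\Phi$, is the middle inequality in
$$\Big(1-\frac1k\Big)^n\frac{\pi^2}{4D^2}\le\mathbb E\|\Phi(\phi_x)-\Phi(\phi_y)\|^2\le\sum_{i=1}^n\mathbb E\|\Phi(\phi_x)-\Phi(\phi_{x^{(i)}})\|^2\le n\arccos^2\Big(1-\frac1n\Big).$$
Letting $k\to\infty$ and then $n\to\infty$ gives $D^2\ge\pi^2/8$.

At angle $t<\pi/2$ from $1$, the differential of $\log_1$ has factor $1$ in the radial direction and $t/\sin t$ in the orthogonal directions. Since $\Psi(\mathcal F)$ is geodesically convex, $\log_1$ is $\pi/2$-Lipschitz on it. Its inverse $\exp_1$ is $1$-Lipschitz, with equality along rays. Finally, with $\cos t=k^{-1/2}$,
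$$\log_1\phi_x-\log_1\phi_y=\frac t{\sin t}(\phi_x-\phi_y).$$
Taking $x,y$ that differ in one coordinate, and $n,k\to\infty$, shows that $\pi/2$ is sharp. □

**Proof of Lemma 1.** Let $g_\tau$ be a sufficiently large dimensional multiple of the Hardy–Littlewood maximal function of $|\nabla u_\tau|$. The standard maximal estimates (see the appendix of [10]) give $\|g_\tau\|_{L^2}\lesssim\|\nabla u_\tau\|_{L^2}$ and
$$|\operatorname{div}u_\tau|\le g_\tau,\qquad |u_\tau(x)-u_\tau(x')|\le|x-x'|\,(g_\tau(x)+g_\tau(x')).$$
These hold everywhere because $u_\tau$ is smooth. Put $J_\tau=\det\nabla\varphi_\tau$ and
$$h(x)=\int_0^1\mathbf 1\{J_\tau(x)\ge\tfrac12\}\,g_\tau(\varphi_\tau(x))\,d\tau .$$
Minkowski's inequality and a change of variables give $\|h\|_{L^2}\le\sqrt2\int_0^1\|g_\tau\|_{L^2}d\tau\lesssim L(u)$. Thus $E=\{h>1/8\}$ satisfies $|E|\lesssim L(u)^2$.

Let $x\notin E$. Since $\partial_\tau\log J_\tau=(\operatorname{div}u_\tau)\circ\varphi_\tau$, we have $|\log J_\tau(x)|\le1/8$ up to the first time at which $J_\tau(x)=1/2$. Such a time therefore does not exist, and $\int_0^1g_\tau(\varphi_\tau(x))d\tau\le1/8$.

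For $x,x'\notin E$, the difference $z_\tau=\varphi_\tau(x)-\varphi_\tau(x')$ thus satisfies $|\dot z_\tau|\le a_\tau|z_\tau|$ with $\int_0^1a_\tau d\tau\le1/4$. Gronwall's lemma gives $|z_\tau-z_0|\le(e^{1/4}-1)|z_0|\le|z_0|/2$. □

**Proof of Lemma 2.** All cubes are parallel to the axes. Conjugation by a homothety of ratio $\lambda$ multiplies lengths by $\lambda^{d/2}$.

*Step 1: cubes.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. For $0<s<1$, put
$$\beta_s(x)=\prod_{i=1}^d\psi\Big(\frac{|x_i|-s}{s(1-s)}\Big),\qquad u_s(x)=\beta_s(x)\frac xs .$$
The support of $u_s$ lies in $(-1,1)^d$ and in $\{|x|_\infty\le3s/2\}$. Moreover $|\nabla\beta_s|\lesssim1/(s(1-s))$, and $\nabla\beta_s$ is supported on a set of measure $\lesssim s^d(1-s)$. Hence
$$\|\nabla u_s\|_{L^2}\lesssim s^{d/2-1}(1-s)^{-1/2},$$
which is integrable on $(0,1)$.

The flow $H_{s_0,s}$ from time $s_0$ to time $s$ therefore has length $\lesssim1$. It multiplies $[-s_0,s_0]^d$ by $s/s_0$ and preserves every ray from the origin. Consequently, as $s\to1$,
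$$H_{s_0,s}(x)\to x/|x|_\infty\quad\text{uniformly on }\{s_0\le|x|_\infty\le1\}.\tag{2}$$

If $F$ is generated by a field supported in $[-s,s]^d$, then $H_{s_0,s}^{-1}FH_{s_0,s}$ is $F$ rescaled by $s_0/s$. The rescaled field has length tending to zero as $s_0\to0$, so $N_{(-1,1)^d}(F)\lesssim1$. By scaling,
$$N(F)\lesssim|R|^{1/2}\quad\text{for every open cube }R\subset W\text{ and every }F\in\mathcal D(R).\tag{3}$$

*Step 2: crosses.* A *cross* is a set
$$X=\Big\{x:\ |x-p|\le r,\ \prod_i(x_i-p_i)=0\Big\}\quad\text{with }\bar B(p,2r)\subset W.$$
We claim that, for every $\eta>0$, it has an open neighborhood $V\subset W$ such that $N\le\eta$ on $\mathcal D(V)$.

Take $p=0$ and let $\Sigma=\{|x|=1,\ \prod_ix_i=0\}$. The $t$-neighborhood of $\Sigma$ has volume $O(t^2)$. Hence the function
$$\min\Big\{1,\ \frac{\log_+(\epsilon/\operatorname{dist}(x,\Sigma))}{\log(1/\epsilon)}\Big\}$$
has squared $H^1$ norm $O(1/\log(1/\epsilon))$. Mollifying it gives $\chi\in C_c^\infty(B(0,2))$, equal to $1$ on $\Sigma$, with arbitrarily small $H^1$ norm.

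Run the field $\chi(x/s)\,x/s$ backwards from $s=r$ to a small time $s=r'$. The resulting map $H$ satisfies
$$N(H)\lesssim\|\chi\|_{H^1}\int_0^rs^{d/2-1}ds .$$
The flow preserves rays, and $s\mapsto s\sigma$ is a trajectory for each $\sigma\in\Sigma$. Therefore $H(X)\subset R=(-2r',2r')^d$. Put $V=H^{-1}(R)$. For $F\in\mathcal D(V)$ we have $HFH^{-1}\in\mathcal D(R)$, so (3) gives $N(F)\lesssim N(H)+|R|^{1/2}$. Both terms can be made arbitrarily small, which proves the claim.

*Step 3: pushing the support towards a grid.* A field generating $F\in\mathcal D(U)$ is supported in the interior of a set $S\subset U$ that is a finite union of closed dyadic subcubes of $Q$ of one generation. Let $\theta=4^{-d}/2$. If $|S|>\theta|Q|$, apply (3) to $Q$.

Otherwise, let $R_1,\dots,R_k$ be the maximal dyadic cubes with $|S\cap R_j|>\theta|R_j|$. Their interiors are disjoint and their closures cover $S$. Moreover,
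$$\sum_j|R_j|\le|S|/\theta,\qquad |S\cap R_j|\le2^d\theta|R_j|<2^{-d}|R_j|,$$
the second bound coming from maximality. So the concentric cube of half the side of $R_j$ contains a point $z_j\notin S$.

Use coordinates in which $R_j=(-1,1)^d$. The field $-\beta_{1/2}(x)z_j$ moves $z_j$ to the center and has length $\lesssim1$. After this move, the image of $S$ misses $[-s_0,s_0]^d$, for some $s_0$ common to all $j$. Now apply $H_{s_0,s}$.

Perform these two operations simultaneously in all the cubes, and call the resulting map $G_s$. The supports are disjoint, so squared norms add at each time, and
$$N(G_s)^2\lesssim\sum_j|R_j|\lesssim|U|.\tag{4}$$
By (2), $G_s$ converges uniformly on $S$, as $s\to1$, to a continuous map $G:S\to\Gamma=\bigcup_j\partial R_j$.

*Step 4: fragmentation.* Every point of $\Gamma$ has a relative neighborhood contained in a cross. Thus the interior of $S$ is covered by open subsets $O$ such that $G(O)$ lies in a cross. By the fragmentation lemma [4], we can write $F=F_1\cdots F_m$, with $F_i\in\mathcal D(O_i)$ and each $O_i$ in this cover.

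We recall the reason. Cutting the flow into short pieces reduces to a map $\mathrm{id}+w$ with $w$ small in $C^1$. Take a finite partition of unity $(\lambda_j)$ on the support of the field, subordinate to the cover, and put $P_j=\mathrm{id}+\sum_{i\le j}\lambda_iw$. The isotopy $P_{j-1}^{-1}\circ(P_{j-1}+\tau\lambda_jw)$ joins the identity to $P_{j-1}^{-1}P_j$ within the support of $\lambda_j$.

The factorization of $F$ does not depend on $s$. For $s$ close to $1$, the set $G_s(O_i)$ lies in any prescribed neighborhood of the corresponding cross. Step 2 gives $N(G_sF_iG_s^{-1})\to0$ for each $i$. Hence $N(F)\le2\sup_sN(G_s)$, and (4) concludes. □

**Transfer to a ball.** Let $\mathcal B$ have center $F_0$ and radius $r\le1$. Let $\Lambda$ be the homothety of ratio $(c_1r)^{2/d}$ that sends $0$ to the center of $\Omega$. For $F\in\mathcal D(Q)$, put $F^\sharp=\Lambda F\Lambda^{-1}F_0$. If $c_1=c_1(d)$ is small enough, then $\Lambda W\subset\Omega$ and
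$$c_1r\,N_\infty(GF^{-1})\le\rho(F^\sharp,G^\sharp)\le c_1r\,N(GF^{-1}).\tag{5}$$
By Lemma 2, $N$ is bounded on $\mathcal D(Q)$. Decreasing $c_1$, we thus have $F^\sharp\in\mathcal B$ for every $F\in\mathcal D(Q)$.

**A commutative family of shears.** Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Fix $\zeta\in C_c^\infty((-2,2)^{d-1})$ equal to $1$ on $[-1,1]^{d-1}$, and let $\vartheta_s$ be the flow of $\zeta(y)e_1$. For $v\in C_c^\infty(-2,2)$, define
$$S_v(y,t)=(\vartheta_{v(t)}(y),t).$$
This is the time-one map of $v(t)\zeta(y)e_1$. So $S_v\in\mathcal D(Q)$ and $S_{v+w}=S_vS_w$.

**Lemma 3.** *Let $v\in C_c^\infty(0,2)$. Then:*

*(i) $N(S_v)^2\lesssim|\operatorname{supp}v|$;*

*(ii) $N(S_v)^2\lesssim\int|v'|$;*

*(iii) if $\|v\|_\infty\le1/2$ and $\ell>0$, then $|\{t:|v(t+\ell)-v(t)|\ge\ell\}|\lesssim N_\infty(S_v)^2$.*

*Proof.* Part (i) follows from Lemma 2.

For (ii), put $V=\int|v'|$. By (i) we may assume $0<V\le1/2$. Choose $q\in C_c^\infty(0,2)$ with $q\ge|v'|$ and $\int q\le2V$. Choose $q_0\in C_c^\infty(-2,0)$ with $0\le q_0<1$ and $\int q_0=\int q$. Let $w(t)=\int_{-2}^t(q-q_0)$. The maps $P_\tau=\mathrm{id}+\tau w$ are diffeomorphisms, and their velocity $a_\tau=w\circ P_\tau^{-1}$ satisfies
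$$\int|a_\tau'|^2=\int\frac{|w'|^2}{1+\tau w'}\le\frac{\int|w'|}{\tau(1-\tau)}\le\frac{4V}{\tau(1-\tau)}.$$

Fix $\tilde\zeta\in C_c^\infty((-2,2)^{d-1})$ equal to $1$ on the support of $\zeta$. By the Poincaré inequality, the field $\tilde\zeta(y)a_\tau(t)e_d$ has length $\lesssim\sqrt V$. Its time-one map $H$ preserves $y$ and acts as $P_1$ on $t$ when $y\in\operatorname{supp}\zeta$. Hence $HS_vH^{-1}=S_{\bar v}$ with $\bar v=v\circ P_1^{-1}$. Since
$$\int|\bar v'|^2=\int\frac{|v'|^2}{1+q}\le V,$$
the field $\bar v(t)\zeta(y)e_1$ also has length $\lesssim\sqrt V$. This proves (ii).

For (iii), take any field generating $S_v$, and let $E$ be given by Lemma 1. For $y\in[-1/2,1/2]^{d-1}$ we have $S_v(y,t)=(y+v(t)e_1,t)$. If $|v(t+\ell)-v(t)|\ge\ell$, the points $(y,t)$ and $(y,t+\ell)$ violate (1), so one of them lies in $E$. The set in (iii) therefore has measure at most $2|E|$. □

**Proof of Theorem 2.** We construct a random small shear and a random large shear that have almost the same average covariance. The device of combining sparse noise with block shifts at a well-chosen scale comes from the edit distance argument of [1].

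Normalize $C$ so that $|C|\le1$. Let $b$ be a large integer, $m=b^2$ and $n=b^m$.

*Step 1: reduction to $\mathbb Z^n$.* Fix a smooth nondecreasing $h$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $z\in\mathbb Z^n$, with $z_0=z_{n+1}=0$, put
$$v_z(t)=\frac1n\sum_{i=1}^nz_i\big(h(nt-i+1)-h(nt-i)\big),\qquad T_z=S_{v_z}.$$
Then $v_z\in C_c^\infty(0,2)$, $\|v_z\|_\infty\le\max_i|z_i|/n$, and $v_z=z_i/n$ on $[(i-\frac12)/n,\,i/n]$. Lemma 3 gives
$$N(T_z)^2\lesssim\frac{\#\{i:z_i\ne0\}}n,\qquad N(T_z)^2\lesssim\frac1n\sum_{i=0}^n|z_{i+1}-z_i|.\tag{6}$$

Choose a translation-invariant mean on the bounded functions on $\mathbb Z^n$, and define
$$\kappa(z)=\operatorname{Mean}_w\,C(T_w^\sharp,T_{w+z}^\sharp).$$
By invariance, $\kappa(z'-z)=\operatorname{Mean}_wC(T_{w+z}^\sharp,T_{w+z'}^\sharp)$, so $\kappa$ is nonnegative definite. The Herglotz–Bochner theorem gives
$$\kappa(z)=\int e^{\mathrm i\xi\cdot z}\,d\mu(\xi),$$
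for a positive measure $\mu$ on $(\mathbb R/2\pi\mathbb Z)^n$ of mass at most one.

*Step 2: small and large increments.* For $0\le k\le m$, let $\mathcal P_k$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length $b^k$. For $k<m$, define three independent random vectors.

- $A_k$ is constant on each block of $\mathcal P_k$, with independent uniform values in $\{-b^k,b^k\}$.
- $A_k'$ is constant on each block of $\mathcal P_{k+1}$, with independent uniform values in the same set $\{-b^k,b^k\}$.
- $Y$ has independent coordinates. Each is $0$ with probability $1-1/b$, and is otherwise uniform on $\{1,\dots,M\}$.

The second bound in (6) gives $N(T_{A_k'})^2\lesssim1/b$. By Chebyshev's inequality, $Y$ has at most $2n/b$ nonzero coordinates with probability at least $1-1/b$. In that case the first bound in (6) gives $N(T_Y)^2\lesssim1/b$, whatever $M$ is.

The vector $A_k$ has $1/\ell$ blocks, where $\ell=b^k/n\le1/b$. With probability $1-O(1/b)$, there are at least $1/(4\ell)$ sign changes between consecutive blocks. Each change contributes a set of measure $\ell/2$ on which $|v_{A_k}(t+\ell)-v_{A_k}(t)|=2\ell$, and these sets are disjoint. Lemma 3(iii) then gives $N_\infty(T_{A_k})\ge2c_0$, for some $c_0=c_0(d)>0$.

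By the triangle inequality, for large $b$ and uniformly in $k$ and $M$,
$$N(T_{A_k'+Y})\lesssim b^{-1/2}\quad\text{and}\quad N_\infty(T_{A_k+Y})\ge c_0\qquad\text{with probability }1-O(1/b).\tag{7}$$

*Step 3: choice of the scale.* Let $s(\xi)$ be the number of nonzero coordinates of $\xi$, and put $\xi(B)=\sum_{i\in B}\xi_i$. Then
$$\mathbb Ee^{\mathrm i\xi\cdot A_k}=\prod_{B\in\mathcal P_k}\cos(b^k\xi(B)),\qquad \mathbb Ee^{\mathrm i\xi\cdot A_k'}=\prod_{B\in\mathcal P_{k+1}}\cos(b^k\xi(B)).$$
These products agree unless some block of $\mathcal P_{k+1}$ contains two blocks of $\mathcal P_k$ that meet the support of $\xi$. The number of blocks meeting the support starts at $s(\xi)$, never increases with $k$, and drops at each such $k$. So the products differ for at most $s(\xi)$ values of $k$.

As $M\to\infty$, we have $\mathbb Ee^{\mathrm i\xi\cdot Y}\to(1-1/b)^{s(\xi)}$ for every $\xi$. Dominated convergence gives
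$$\limsup_{M\to\infty}\sum_{k=0}^{m-1}\big|\mathbb E\kappa(A_k+Y)-\mathbb E\kappa(A_k'+Y)\big|\le\sup_{s\ge0}2s\Big(1-\frac1b\Big)^s<b.$$
Since $m=b^2$, there are $M$ and $k$ with
$$\big|\mathbb E\kappa(A_k+Y)-\mathbb E\kappa(A_k'+Y)\big|\le1/b.\tag{8}$$

*Step 4: conclusion.* Put $c=c_0c_1$. By (5), for every $w$, the distance $\rho(T_w^\sharp,T_{w+z}^\sharp)$ lies between $c_1rN_\infty(T_z)$ and $c_1rN(T_z)$. For $b$ large in terms of $\varepsilon$, (7) therefore gives
$$\mathbb E\kappa(A_k+Y)\le\sup_{\rho\ge cr}C+O(1/b),\qquad \mathbb E\kappa(A_k'+Y)\ge\inf_{\rho\le\varepsilon}C-O(1/b).$$
Combining these with (8) and letting $b\to\infty$ proves the first inequality. The second follows in the same way, because $\operatorname{Mean}_w\gamma(T_w^\sharp,T_{w+z}^\sharp)=2\kappa(0)-2\kappa(z)$. □

**Proof of Corollary 1.** Every point of $\mathcal B$ is joined to the center by a path in $\mathcal B$ of length less than $r$.

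(a) Cutting these paths into a bounded number of short pieces shows that $\Phi$ is bounded. Apply the variogram inequality to $C(F,G)=\langle\Phi(F),\Phi(G)\rangle$, and let $\varepsilon\to0$.

(b) Let $Z$ be a centered Gaussian process with covariance $K(\rho)$. This covariance is bounded by $K(0)$. Apply Theorem 2 to the concentric ball of radius $r'\le r$, and let $\varepsilon\to0$. By continuity and compactness, there is $t\in[cr',2r']$ with $K(t)=K(0)$. Thus $Z$ takes almost surely the same value at any two given points at distance $t$.

Join $F,G\in\mathcal B$ by a path of finite length in $\mathcal B$. Starting at $F$, repeatedly move to the first later point of the path at distance exactly $t$ from the current point. This stops after finitely many moves, at a point within distance $t$ of $G$. Hence
$$\gamma(F,G)\le2\sup_{0\le s\le2r'}|K(0)-K(s)|.$$
Letting $r'\to0$ gives $K(\rho(F,G))=K(0)$.

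(c) Let $e$ be the supremum in the statement. If $e$ is finite, then $C$ is bounded, and Theorem 2 gives $K(cr)+e\ge K(\varepsilon)-e$. Let $\varepsilon\to0$. □

**Proof of Theorem 3.** Assume that $X$ has at least two points. We first encode $\delta$ by words in a free group, using iterated commutators as in picture-hanging puzzles [11]. We then realize the words as braids of rectangles. Braids have been used before to bound distances between volume-preserving maps from below [7].

*Step 1: words.* Consider the random graph on $X$ in which each edge $ab$ is present independently with probability $1-e^{-\delta(a,b)}$. List its possible values as $g_1,\dots,g_M$, with probabilities $p_1,\dots,p_M>0$. For $I\subset\{1,\dots,M\}$, write $p(I)=\sum_{i\in I}p_i$. Let $\mathcal E_I$ be the graph on $X$ whose edges are those that belong to no $g_i$ with $i\in I$.

Let $\mathbb F$ be the free group on letters $x_1,\dots,x_M$. Let $w\mapsto w|_I$ be the homomorphism that deletes the letters with index outside $I$, and put
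$$\|w\|=\min\{p(I^c):\ w|_I=1\}\le1.$$
For nonempty $J=\{j_1<\dots<j_k\}$, let $c_J=[\dots[x_{j_1},x_{j_2}],\dots,x_{j_k}]$, which is a single letter if $k=1$. This word is nontrivial, so it has infinite order. Moreover $c_J|_I$ equals $c_J$ if $J\subset I$, and equals $1$ otherwise.

Label the connected components of $\mathcal E_J$ by distinct integers, and let $n_J(a)$ be the label of the component of $a$. With the nonempty sets $J$ in a fixed order, define
$$w_a=\prod_Jc_J^{\,n_J(a)}.$$

We claim that $w_a|_I=w_b|_I$ if and only if $a$ and $b$ are connected in $\mathcal E_I$. If they are connected there, they are connected in $\mathcal E_J$ for every $J\subset I$, so all surviving factors agree. If not, take a minimal $J\subset I$ for which they are disconnected in $\mathcal E_J$. It is nonempty because $\mathcal E_\emptyset$ is complete. The products $w_a|_J$ and $w_b|_J$ have identical factors except for the exponent of $c_J$, so they differ. Hence $w_a|_I\ne w_b|_I$.

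A simple path lies in $\mathcal E_I$ exactly when $I^c$ contains every $i$ for which $g_i$ shares an edge with the path. If the path has $\delta$-length $\ell$, this set of indices has probability $1-e^{-\ell}$. The claim and the triangle inequality give
$$\|w_bw_a^{-1}\|=1-e^{-\delta(a,b)}.\tag{9}$$

*Step 2: deformations.* Put $\eta=\frac12\min_{a\ne b}\delta(a,b)\le\frac12$. Divide the right half of $Q=(-2,2)^2$ into horizontal strips of areas $8p_i$. Choose a closed rectangle $D_0$ in the interior of the left half, and a closed rectangle $D_i$ in the interior of strip $i$. Let each fill a fraction at least $1-\eta$ of its region.

For $i\ge1$, choose a smooth open annulus $A_i\subset Q$ that contains $D_i$ and meets no other rectangle, and whose hole contains $D_0$ and no other rectangle. Such an annulus is obtained by widening a thin collar around $D_0$ into strip $i$. Identify $A_i$ with $\mathbb S^1\times(0,1)$. Take a rotation field in $A_i$ that turns a subannulus containing $D_i$ through exactly one full turn. Its time-one map $G_i\in\mathcal D(A_i)$ fixes every rectangle pointwise.

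Let $w\mapsto G_w$ be the homomorphism from $\mathbb F$ to $\mathcal D(Q)$ that sends $x_i$ to $G_i$. We shall prove
$$\|w\|\lesssim N_\infty(G_w)^2\le N(G_w)^2\lesssim\|w\|+\eta.\tag{10}$$

*Step 3: upper bound.* Suppose that $w|_I=1$, and let $U=Q\setminus\bigcup_{i\in I\cup\{0\}}D_i$. The word $w$ is a product of conjugates of letters $x_j^{\pm1}$ with $j\notin I$. For these indices, $G_j\in\mathcal D(U)$. Every $G_i$ preserves $U$, so conjugation by $G_i$ preserves $\mathcal D(U)$. Thus $G_w\in\mathcal D(U)$. Since $|U|\le8p(I^c)+16\eta$, Lemma 2 gives the upper bound in (10).

*Step 4: lower bound.* Let $u$ be a field in $\mathbb R^2$ that generates $G_w$. Let $\varphi_\tau$ be its flow, and let $E$ be given by Lemma 1. If $D_0\subset E$, then $\|w\|\le1\le|E|\lesssim L(u)^2$.

Otherwise, put $I=\{i\ge1:D_i\not\subset E\}$. Since $|D_i|\ge4p_i$, we have $p(I^c)\lesssim L(u)^2$. It therefore suffices to show that $w|_I=1$. Choose $z_i\in D_i\setminus E$ for $i\in I\cup\{0\}$.

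For $v\in\mathbb F$, a compactly supported isotopy from the identity to $G_v$ moves $(z_i)$ along a loop of configurations of distinct points. This loop defines a pure braid $\operatorname{br}(v)$. We use two classical facts.

- The diffeomorphisms of a square that are the identity near its boundary form a contractible space [22]. Hence $\operatorname{br}(v)$ does not depend on the isotopy. With the matching order of concatenation, $\operatorname{br}$ is a homomorphism.
- The pure braids in the plane that become trivial when one specified strand is forgotten form a free group [14].

For $j\notin I$, we have $\operatorname{br}(x_j)=1$, because $A_j$ contains no marked point. For $i\in I$, the braid $\operatorname{br}(x_i)$ moves $z_i$ once around a simple closed curve that encloses $z_0$ and no other marked point. It becomes trivial when the strand $z_0$ is forgotten. So the braids $\operatorname{br}(x_i)$, $i\in I$, generate a subgroup of a free group, and this subgroup is free.

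The winding numbers of $z_j-z_0$, $j\in I$, send these generators to a basis of $\mathbb Z^I$. The subgroup therefore has rank $\#I$. Any $k$ generators of a free group of rank $k$ form a free basis. It follows that $\operatorname{br}(w)=1$ if and only if $w|_I=1$.

Now compute $\operatorname{br}(w)$ with the isotopy $\varphi_\tau$. By (1), the points $(1-\lambda)\varphi_\tau(z_i)+\lambda z_i$ are distinct for all $\lambda,\tau\in[0,1]$. This homotopy contracts the loop, so $\operatorname{br}(w)=1$. This proves (10).

For $a\ne b$, we have $\eta\le\delta(a,b)\le1$. By (9) and (10), both $N_\infty(G_{w_b}G_{w_a}^{-1})^2$ and $N(G_{w_b}G_{w_a}^{-1})^2$ are within universal factors of $\delta(a,b)$. Take $F_a=G_{w_a}^\sharp$ and apply (5) with a sufficiently small universal $c_1$. □

**Proof of Corollary 2.** We may assume that the ball has radius $r\le1$. For arbitrarily large $n$, there are connected graphs on $n$ vertices, regular of a fixed degree, with spectral gap bounded below (see [19]). For every covariance on such a graph, the spectral gap gives
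$$\text{mean of }\gamma\text{ over all pairs}\ \lesssim\ \text{mean of }\gamma\text{ over edges}.$$
Since the degree is fixed, at least half of the pairs are at graph distance $\gtrsim\log n$.

Apply Theorem 3 to the graph metric divided by its diameter $\Delta$. If $\rho^{2\nu}\le\gamma\le D\rho^{2\nu}$ on the resulting points, then
$$\Big(\frac{r^2\log n}{\Delta}\Big)^\nu\lesssim D\Big(\frac{r^2}{\Delta}\Big)^\nu,$$
uniformly in $\nu\in(0,1]$. The distortion bound is the case $\nu=1$, with $\gamma(F,G)=\|\Phi(F)-\Phi(G)\|^2$. □
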